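# Capacity Precommitment with Differentiated Products: Cost Conditions for Cournot Outcomes in Duopoly and Logit Oligopoly

Claude

*Autonomous unpublished manuscript*

We study firms that build capacity and then set prices for differentiated products, when customers turned away by one firm may buy from another. The pricing stage can then have only mixed equilibria. Under efficient rationing, we obtain profit bounds valid in all of them, both for smooth duopoly demand with symmetric cross effects and dominant own effects, and for any number of firms with logit differentiation. Let $\mu$ bound the part of the markup that is due to differentiation. If unit capacity costs are at least $\mu$, every subgame perfect equilibrium with deterministic capacities has a Cournot outcome. Conversely, under standard conditions on marginal revenue, an interior Cournot outcome of identical firms is subgame perfect when the cost is at least $2\mu$. It can fail to be so at any positive cost below $\mu$. In the Nested Logit oligopoly with one capacity per firm, the threshold $\mu$ suffices in both directions for every duopoly, and for larger markets under an explicit limit on dominance.

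Keywords: *Cournot Competition, Bertrand–Edgeworth Competition, Capacity Precommitment, Nested Logit Model, Stock-out Substitution*

## 1 Introduction and Literature Review

Price competition and quantity competition give different predictions for the same market, so an analyst must choose between them. Li and Huh (2011) solve both games for the Nested Logit model. Following a common practice, they read the quantity game as a description of markets in which production precedes pricing. This paper proves conditions under which that reading is correct when unserved customers switch firms. It also shows that the reading can be wrong without such conditions.

**The Kreps–Scheinkman Theorem.** Kreps and Scheinkman (1983) show that capacity choice followed by price competition yields the Cournot outcome. They assume two identical firms, a homogeneous good, concave inverse demand and efficient rationing. Osborne and Pitchik (1986) and Boccard and Wauthy (2000) study more general demand and more firms. The conclusion can fail under other rationing rules (Davidson and Deneckere, 1986) or unequal production costs (Deneckere and Kovenock, 1996). All of these papers concern a homogeneous good.

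**Differentiated Products and Spillover.** With differentiated products, a firm can raise its price to serve the customers whom a sold-out rival turns away. Its revenue need not be quasi-concave, and pure price equilibria can fail to exist (Friedman, 1988; Benassy, 1989). Mixed equilibria are known in special cases, such as one unconstrained firm (Krishna, 1989). Wauthy (2014) surveys the resulting gap in the theory.

Several papers avoid the difficulty by omitting spillover (Yin and Ng, 1997) or by softening the capacity constraint (Maggi, 1996; Harks and Schedel, 2019). The closest work is Farahat et al. (2019). They give conditions on demand and spillover under which equilibria of the two-stage game are Cournot equilibria. To our knowledge, neither that paper nor the others bound profits in the mixed equilibria that follow an arbitrary expansion of capacity. Such bounds are what one needs to show that the Cournot outcome is subgame perfect.

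**Cournot Outcomes under a Cost Condition.** We obtain these bounds without computing the equilibria. Section 2 covers smooth duopoly demand with symmetric cross effects and dominant own effects. It also covers any number of firms with logit differentiation around a general aggregate demand curve. Rationing is efficient, capacity costs are linear, and capacity choices are deterministic. Prices may be randomized on or off the equilibrium path.

The results compare the unit cost of capacity with a differentiation parameter $\mu$, which would be zero for a homogeneous good.

- If costs are at least $\mu$, only Cournot outcomes can arise (Theorem 1).
- If firms are identical, marginal revenue is decreasing and the cost is at least $2\mu$, an interior Cournot outcome does arise and is the only outcome. An explicit inequality extends this to unequal firms (Theorem 2).
- At every positive cost below $\mu$, the Cournot outcome fails for some pair of identical firms with concave aggregate demand (Theorem 3).

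Thus a cost threshold is necessary in this class, and for identical firms it lies between $\mu$ and $2\mu$.

We borrow from Kreps and Scheinkman the idea of comparing the highest and lowest equilibrium prices. With a homogeneous good, some firm is surely undercut at its highest price. Differentiation destroys that property, and our main tool (Lemma 2) is a quantitative replacement for it.

**Applications.** For the Nested Logit oligopoly of Li and Huh, with one capacity per firm, the threshold improves to $\mu$. This holds for every duopoly, and for more firms under a limit on dominance (Theorem 4). In this model the result also holds with first-come, first-served rationing. A three-firm example shows that some limit on dominance is needed (Theorem 5).

Section 2 contains the general analysis, Section 3 the applications, and Section 4 concluding remarks. Two proofs are deferred to the appendix.

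## 2 Analysis: The Capacity–Price Game

There are $K\ge2$ firms. When firm $k$ sells $q$ and its rivals sell $Y$ in total, its price net of variable cost is $P_k(q,Y)$. This inverse demand is defined for $q>0$, $Y\ge0$ and $q+Y<\bar Q$, where $\bar Q\le\infty$. We assume the following throughout.

**(D1)** $P_k$ is continuously differentiable and $\partial_qP_k<\partial_YP_k<0$. For each $Y<\bar Q$ it is negative at some $q$. Also, $qP_k(q,0)\to0$ as $q\to0$.

**(D2)** At each output vector, $-\partial_YP_k$ has a common value $\phi$ for all firms with positive output.

**(D3)** Either $K=2$, or demand has *logit differentiation*:

$$P_k(q,Y)=a_k+\Phi(q+Y)-\mu\log q. \tag{1}$$

Condition (D2) holds whenever demand comes from a twice continuously differentiable quasi-linear utility. Setting $\mu=0$ in (1) would give a homogeneous good.

Let $d_k(p,Y)$ be the solution $q$ of $P_k(q,Y)=p$, or zero if there is none. By (D1), $d_k$ is continuous and nonincreasing in both arguments, and $Y+d_k(p,Y)$ is strictly increasing in $Y$.

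Firm $k$ pays $\gamma_k>0$ per unit of capacity. Write $R_k(q,Y)=qP_k(q,Y)$, with $R_k(0,Y)=0$ for all $Y$. Define

$$\Pi_k(Y)=\sup_q\,[R_k(q,Y)-\gamma_kq],$$

where $q$ is zero or lies in the domain of $P_k$. In a *Cournot equilibrium*, each firm's output attains this supremum given the other outputs. We write $\hat q_k$, $\hat p_k$ and $\hat\Pi_k$ for its output, price and profit, $\hat Q$ for total output, and $\hat Y_k=\hat Q-\hat q_k$.

Define $\nu_k=q(\partial_YP_k-\partial_qP_k)>0$. An active firm's Cournot markup is $q\phi+\nu_k$, so $\nu_k$ is the part due to differentiation. Let $\bar q_k=d_k(\gamma_k,0)$ be the most that firm $k$ could sell at a price covering its cost. We fix $\mu>0$ such that

$$\nu_k(q,Y)\le\mu\quad\text{for all } k \text{ and all } q\le\bar q_k .$$

Under (1), $\nu_k$ is identically $\mu$.

In the two-stage game, firms simultaneously choose capacities $x_k\ge0$. They observe these and then simultaneously choose prices $p_k\in[0,\infty]$, where an infinite price earns nothing. Sales solve

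$$s_k=\min\{x_k,\ d_k(p_k,Y_k)\},\qquad Y_k=\sum_{i\ne k}s_i . \tag{2}$$

This is efficient rationing: each firm faces the demand left by its rivals' actual sales. Let $Q=\sum_ks_k$ and $X_k=\sum_{i\ne k}x_i$.

A *price equilibrium* is a mixed-strategy Nash equilibrium of the second stage, and $\pi_k$ denotes firm $k$'s expected revenue in it. It *clears the market* if every firm with $x_k>0$ charges $P_k(x_k,X_k)$ and sells $x_k$ with probability one. An *equilibrium* of the whole game is a subgame perfect equilibrium with deterministic capacities.

### 2.1 A Revenue Bound for the Pricing Stage

We first record some elementary properties, proved in the appendix.

**Lemma 1.** *Equation (2) has a unique solution, which is continuous in prices. Lowering $p_j$ weakly raises $s_j$ and $Q$, and weakly lowers every other firm's sales. A price equilibrium exists. In any price equilibrium, every price in firm $k$'s support earns $\pi_k$, and*

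$$\pi_k\ge R_k(q,X_k)\quad\text{for all feasible } q\le x_k. \tag{3}$$

The next lemma shows that, unless the market clears, some firm earns little more than this guarantee.

**Lemma 2.** *Consider a price equilibrium in which each firm satisfies $x_k\le\bar q_k$ or $\pi_k\ge\gamma_kx_k$. Either it clears the market, or there are a firm $j$ and a feasible quantity $\ell\in[0,x_j)$ with*

$$\pi_j<R_j(\ell,X_j)+\mu\,(x_j-\ell). \tag{4}$$

*Proof.* Ignore firms with zero capacity. If some $\pi_j=0$, then (4) holds with $\ell=0$. Otherwise each support is a compact subset of $(0,\infty)$, with a largest point $\bar p_k$. All prices in firm $k$'s support are at least $\pi_k/x_k$. The hypothesis therefore gives $s_k\le\bar q_k$ at all prices in the supports.

*Step 1: Choosing the firm.* Let $j$ have the lowest fill rate $s_k/x_k$ at the price vector $\bar{\mathbf p}$. If this rate is one, then $\bar p_k\le P_k(x_k,X_k)$ for every $k$, and (3) forces the market to clear. So suppose it is below one.

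Fix $p_j=\bar p_j$ and let the other prices range over their supports. We claim that firm $j$ always has the lowest fill rate and never sells out. By Lemma 1, $s_j$ is at most its value at $\bar{\mathbf p}$. If $K=2$, the rival's sales are at least their value at $\bar{\mathbf p}$, which proves the claim. Under (1),

$$s_k/x_k=\min\{1,\ e^{(\Phi(Q)-\zeta_k)/\mu}\},\qquad \zeta_k=p_k-a_k+\mu\log x_k .$$

Firm $j$ has the largest $\zeta_k$ at $\bar{\mathbf p}$, and it still does when rivals lower their prices. This proves the claim in that case too.

*Step 2: The response to a price cut.* Consider a realization with $s_j>0$, so that every firm has positive sales. Let $U$ be the set of rivals with $p_i=P_i(s_i,Y_i)$. It contains every rival with unsold capacity. After a small cut in $p_j$, firm $j$ and the firms in $U$ remain on their demand curves, while the others remain sold out.

By (D2), $dP_k=-\phi\,dQ-\nu_k\,ds_k/s_k$. This linear system is nonsingular. Solving it shows that the rate $\eta$ at which $\log s_j$ rises as $p_j$ falls satisfies

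$$\frac1\eta=\nu_j+\frac{\phi s_j}{1+\phi\sum_{i\in U}s_i/\nu_i}. \tag{5}$$

With $S=\sum_{i\in U}s_i$, this gives $\mu\eta>S/(S+s_j)$.

*Step 3: Relating the response to sales.* Let $\ell=d_j(\bar p_j,X_j)$, and let $v=X_j-Y_j$ be the rivals' unsold capacity. Since $s_j=d_j(\bar p_j,Y_j)$, the monotonicity properties of $d_j$ give $0\le s_j-\ell\le v$. Since firm $j$ has the lowest fill rate, $v\le S(x_j-s_j)/s_j$. Hence

$$\mu\eta>\frac{S}{S+s_j}\ge\frac{v}{v+x_j-s_j}\ge\frac{s_j-\ell}{x_j-\ell}.$$

*Step 4: Optimality of $\bar p_j$.* Let $\bar s=E[s_j]=\pi_j/\bar p_j>0$. A price cut of size $h$ is unprofitable, so it raises expected sales by at most $h\bar s/(\bar p_j-h)$. Sales rise weakly in every realization, so Fatou's lemma gives

$$\bar p_j\,E[s_j\eta]\le\bar s, \tag{6}$$

where realizations with $s_j=0$ contribute zero. By Step 3 and $E[s_j^2]\ge\bar s^2$,

$$\mu\bar s>\bar p_j\,\frac{E[s_j(s_j-\ell)]}{x_j-\ell}\ge\bar p_j\,\frac{\bar s(\bar s-\ell)}{x_j-\ell}.$$

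Thus $\bar p_j\bar s<\bar p_j\ell+\mu(x_j-\ell)$, which is (4). □

The intuition is as follows. Firm $j$ sells more than $\ell$ only when rivals have idle capacity. Those same rivals make its demand elastic. If this happened too often, the firm would cut its highest price.

### 2.2 Equilibrium Outcomes Are Cournot Outcomes

If $\gamma_j\ge\mu$, then (4) implies

$$\pi_j-\gamma_jx_j<R_j(\ell,X_j)-\gamma_j\ell\le\Pi_j(X_j). \tag{7}$$

This yields our first result, which needs neither concavity nor identical firms.

**Theorem 1.** *Suppose $\gamma_k\ge\mu$ for all $k$. In every equilibrium, the capacities form a Cournot equilibrium and prices clear the market.*

*Proof.* By (3), a firm that builds $q$ earns a profit of at least $R_k(q,X_k)-\gamma_kq$, whichever price equilibrium follows. Its equilibrium profit is therefore at least $\Pi_k(X_k)\ge0$. So Lemma 2 applies and (7) is impossible, which means that the market clears. Each firm then earns $R_k(x_k,X_k)-\gamma_kx_k\ge\Pi_k(X_k)$, which is the Cournot condition. □

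### 2.3 The Cournot Outcome Is an Equilibrium

For the converse we use a standard regularity condition of the type introduced by Hahn (1962).

**(R)** Marginal revenue $\partial_qR_k$, written as a function of own output $q$ and total output $Q$, is strictly decreasing in $q$ and nonincreasing in $Q$.

Let $\hat{\mathbf q}$ be a Cournot equilibrium that is *interior*, meaning that all outputs are positive. Then $\hat p_k>\gamma_k$, so $\hat q_k\le\bar q_k$. Condition (R) gives

$$\partial_qR_k\ge\gamma_k\quad\text{whenever } q\le\hat q_k\text{ and }Q\le\hat Q. \tag{8}$$

Under (R) there is no other Cournot equilibrium. At an output vector with $Q<\hat Q$, some firm produces less than $\hat q_k$ and gains by expanding. At any other vector with $Q\ge\hat Q$, some firm produces more than $\hat q_k$ and gains by contracting.

Suppose that firm $i$ alone deviates, building $x_i=\hat q_i+\delta$. Define

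$$F(z)=P_i(z,\hat Y_i),\qquad G_j(z)=P_j(\hat q_j,\ \hat Y_j+z-\hat q_i)\quad (j\ne i).$$

These are the prices of firms $i$ and $j$ when firm $i$ sells $z$ and all its rivals sell their Cournot outputs. By (D2),

$$F'(z)<G_j'(z)<0. \tag{9}$$

A deviator that earns a high profit cannot be charging low prices. The next lemma shows how this protects its rivals.

**Lemma 3.** *Suppose $\delta>0$, and a price equilibrium gives $\pi_i-\gamma_ix_i>\hat\Pi_i$. Then there is $z\ge\hat q_i$ such that*

$$x_i\,(F(z)-\gamma_i)>\hat\Pi_i\qquad\text{and}\qquad\pi_j\ge\hat q_j\,G_j(z)\quad\text{for all }j\ne i. \tag{10}$$

*Proof.* Define $z$ by $F(z)=\min\{\hat p_i,\pi_i/x_i\}$. The first inequality holds whichever term is smaller.

Firm $i$ never charges less than $F(z)$. Whatever its rivals charge,

$$Q\le Y_i+d_i(F(z),Y_i)\le\hat Y_i+z .$$

We may assume $G_j(z)>0$. Let firm $j$ charge $G_j(z)$. If it did not sell out, we would have $Y_j>\hat Y_j+z-\hat q_i$. Since $Y+d_j(G_j(z),Y)$ is strictly increasing, this would give $Q>\hat Y_i+z$, a contradiction. So firm $j$ can secure $\hat q_jG_j(z)$. □

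**Theorem 2.** *Assume (R) and $\gamma_k\ge\mu$ for all $k$. Let $\hat{\mathbf q}$ be an interior Cournot equilibrium satisfying*

$$\hat p_j-2\mu\ \ge\ \max\{1,\hat q_j/\hat q_i\}\,(\hat p_i-\gamma_i)\quad\text{for all } i\ne j. \tag{11}$$

*Then building $\hat{\mathbf q}$ is an equilibrium for every selection of price equilibria, and the resulting prices are $\hat{\mathbf p}$. There is no other equilibrium outcome. For identical firms with cost $\gamma$, condition (11) is simply $\gamma\ge2\mu$.*

*Proof.* Uniqueness follows from Theorem 1 and uniqueness of the Cournot equilibrium. The latter also makes $\hat{\mathbf q}$ symmetric for identical firms, which gives the last sentence. At capacities $\hat{\mathbf q}$, (3) rules out (7), so every price equilibrium clears the market.

Suppose firm $i$ gains by deviating. Lemma 2 applies to the price equilibrium that follows. The market cannot clear, because $\hat q_i$ is a Cournot best response. So (4) holds for some firm $j$, and $j\ne i$ by (7).

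If $\delta\le0$, then (8) shows that $R_j(q,X_j)-\mu q$ is nondecreasing on $[0,\hat q_j]$. Hence (4) gives $\pi_j<R_j(\hat q_j,X_j)$, contradicting (3).

Now let $\delta>0$. Take $z$ from Lemma 3, and write $G=G_j$ and $\lambda=\max\{1,\hat q_j/\hat q_i\}$. For any feasible $y\ge\hat q_i$, (9) and (11) give

$$G(y)-2\mu\ \ge\ \lambda(\hat p_i-\gamma_i)-(\hat p_i-F(y))\ \ge\ \lambda\,(F(y)-\gamma_i). \tag{12}$$

In particular $G(z)>2\mu$. Thus $\pi_j>2\mu\hat q_j$, and so $\ell>0$ in (4).

By (8), replacing $\ell$ with $\max\{\ell,\hat q_j-\delta\}$ preserves (4). We may therefore assume that $u=\hat q_j-\ell$ lies in $(0,\delta]$. Put $z'=x_i-u\ge\hat q_i$.

Raise firm $j$'s output from $\ell$ to $\hat q_j$ while holding total output at $\ell+X_j$. Its price falls from $P_j(\ell,X_j)$ to $G(z')$, at a rate of at most $\mu/q$. Hence

$$R_j(\ell,X_j)\le\ell\,G(z')+\mu\ell\log(\hat q_j/\ell)\le\ell\,G(z')+\mu u .$$

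Combining this with (4) and (10) yields

$$0<\hat q_j\,(G(z)-2\mu)<(\hat q_j-u)\,(G(z')-2\mu).$$

It follows that $z'<z$, and so $F(z')>F(z)>\gamma_i$. By (9), the last display and (12),

$$F(z')-F(z)\ \ge\ G(z')-G(z)\ >\ \frac u{\hat q_j}\,(G(z')-2\mu)\ \ge\ \frac u{x_i}\,(F(z')-\gamma_i).$$

Rearranging gives $x_i(F(z)-\gamma_i)<z'(F(z')-\gamma_i)\le\hat\Pi_i$. This contradicts (10). □

A cost condition cannot be dropped from Theorem 2, and for identical firms ours is within a factor of two of the best possible.

**Theorem 3.** *For every $\gamma\in(0,\mu)$, there is a market of the form (1), with two identical firms and concave $\Phi$, whose unique Cournot outcome is interior and is not an equilibrium outcome.*

The proof is in the appendix. In the example, aggregate demand becomes very inelastic just beyond the Cournot output. After a small expansion, every price equilibrium leaves the rival with enough of the idle capacity to make the expansion profitable.

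## 3 Applications

### 3.1 The Nested Logit Oligopoly

Following Li and Huh (2011), let firm $k$ own a nest of products with price sensitivity $b_k>0$ and dissimilarity index $\tau_k\in(0,1]$. Product $r$ has quality $a_{rk}$, variable cost $c_{rk}$ and price $p_{rk}\ge c_{rk}$. Each sale uses one unit of the firm's capacity, such as a common component stocked in advance. The nest's attraction is

$$y_k=\Big(\sum_re^{a_{rk}-b_kp_{rk}}\Big)^{\tau_k}.$$

A unit mass of customers arrives in an order unrelated to their tastes. Each chooses among the firms still in stock and an outside option of attraction one. While firm $k$ is in stock, it sells $y_k$ units for every customer who buys nothing. Its final sales are therefore

$$s_k=\min\{x_k,\ y_k(1-Q)\}. \tag{13}$$

This proportionality also underlies the sales-based linear program of Gallego et al. (2015).

Define

$$a_k=\tau_k\log\sum_re^{a_{rk}-b_kc_{rk}},\qquad \kappa_k=b_k\tau_k\gamma_k,\qquad w_k=W(e^{a_k-\kappa_k-1}),$$

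where $W$ is the Lambert function. The Cournot outcome found by Li and Huh has

$$\hat q_k=\frac{w_k}{1+\sum_iw_i},\qquad \hat p_{rk}=c_{rk}+\gamma_k+\frac{1+w_k}{b_k\tau_k}. \tag{14}$$

**Theorem 4.** *The capacities and prices in (14) are the unique equilibrium outcome under either of the following conditions.*

*(a) $\kappa_k\ge1$ for all $k$, and either $K=2$ or $1+w_i\le\kappa_j+w_j$ for all $i\ne j$.*

*(b) $\sum_kw_k/(w_k+\kappa_k)<1$.*

The condition $\kappa_k\ge1$ says that a unit of capacity costs at least $1/(b_k\tau_k)$, the markup of a firm with negligible share. Given this, part (a) covers every duopoly and any number of identical firms. Part (b) admits lower costs when market shares are small.

*Proof.* *Step 1: Reduction to Section 2.* Let $\sigma_r$ be product $r$'s share within its nest. Gibbs' inequality gives

$$b_k\tau_k\sum_r\sigma_r(p_{rk}-c_{rk})=\tau_k\sum_r\sigma_r(a_{rk}-b_kc_{rk}-\log\sigma_r)-\log y_k\le a_k-\log y_k,$$

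with equality exactly when all margins are equal. Sales depend on prices only through the attractions. Unequal margins are therefore strictly dominated for a firm with positive capacity.

Measure firm $k$'s money in units of $1/(b_k\tau_k)$, and let $p_k$ be its common margin. Then $y_k=e^{a_k-p_k}$, and its capacity cost is $\kappa_k$. Equation (13) is (2) for the demand (1) with $\mu=1$ and $\Phi(Q)=\log(1-Q)$. Conditions (D1)–(D3) and (R) hold. Direct maximization gives

$$\Pi_k(Y)=w_k(1-Y)^+,$$

attained at the price $\hat p_k=\kappa_k+1+w_k$ when $Y<1$.

*Step 2: Uniqueness.* Under (a), apply Theorem 1. Under (b), we show that a price equilibrium clears the market whenever

$$\pi_k-\kappa_kx_k\ge w_k(1-X_k)\quad\text{for all } k. \tag{15}$$

Let $\bar u_k=E[x_k-s_k]$ and $\bar u=\sum_k\bar u_k$. Every realization satisfies $(p_k-\kappa_k)s_k\le\Pi_k(Y_k)=w_k(1-Y_k)$. Hence

$$\pi_k-\kappa_kx_k\le w_k(1-X_k)+w_k(\bar u-\bar u_k)-\kappa_k\bar u_k .$$

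With (15), this gives $\bar u_k\le\bar u\,w_k/(w_k+\kappa_k)$. Summing over $k$ and using (b) yields $\bar u=0$, so by (3) the market clears. Since (15) holds on the path of any equilibrium, we conclude as in Theorem 1.

*Step 3: Existence.* Let firm $i$ build $\hat q_i+\delta$. If $\delta\le0$, select the clearing prices. These form a price equilibrium. A price cut adds no sales, while a price increase leaves rivals sold out and is unprofitable by (8). Firm $i$ then earns at most $\hat\Pi_i$.

If $\delta>0$, select any price equilibrium and suppose firm $i$ gains. We may assume $x_i\le1$, since further capacity does not affect the pricing game. Take $z$ from Lemma 3, and put

$$m=1+w_i,\qquad \Delta=\hat p_i-F(z)\in[0,m),\qquad \theta=\frac{w_ie^\Delta}{1+w_ie^\Delta}.$$

Then $z=\theta(1-\hat Y_i)$. Cournot optimality gives $\theta(m-\Delta)\le w_i$, and (10) gives $\Delta/(m-\Delta)<\delta/\hat q_i$. Since $\log(1+w_ie^\Delta)$ is convex in $\Delta$, every rival $j$ satisfies

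$$\hat p_j-G_j(z)=\log\frac{1+w_ie^\Delta}{1+w_i}\le\theta\Delta<\frac{w_i\delta}{\hat q_i}=\frac{w_j\delta}{\hat q_j}.$$

By (10), $\pi_j-\kappa_j\hat q_j>\hat\Pi_j-w_j\delta=w_j(1-X_j)$. Thus (15) holds for all firms, including $i$.

Under (b) the market then clears, so the deviation cannot be profitable.

Under (a), Lemma 2 gives (4) and (7) for some $j\ne i$, as in Theorem 2. If $X_j\le1$, which is always so when $K=2$, then (7) contradicts (15). If $X_j>1$, then $\ell=0$ and (4) gives $\pi_j<\hat q_j$. But (9), (10) and (a) give

$$\pi_j/\hat q_j\ge G_j(z)\ge\hat p_j-\Delta>\kappa_j+w_j-w_i\ge1,$$

which is again a contradiction. □

### 3.2 A Dominant Firm

With three firms, the cost condition alone is not enough.

**Theorem 5.** *For every $\gamma\ge1$, there is a three-firm Multinomial Logit market, with unit price sensitivities and common capacity cost $\gamma$, that has no subgame perfect equilibrium with deterministic capacities.*

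*Proof.* By Theorem 1, only the Cournot outcome is possible. Choose qualities so that $w_2=w_3=w$. Margins are nonnegative, so

$$1+y_2+y_3\le H:=1+2we^{w+\gamma+1}.$$

Take $w$ large enough that $\log H<2w$. Then take $w_1$ large enough that

$$\frac{\log H}{1+w_1}<\frac{2w}{1+w_1+2w}.$$

Let firm 1 build $w_1/(1+w_1)$ and charge $\hat p_1-\log H$, so that $y_1=w_1H$. By (13), $1-Q\ge1/(y_1+H)$. Firm 1 therefore sells out whatever its rivals charge. Its profit is

$$w_1\Big(1-\frac{\log H}{1+w_1}\Big)>w_1\Big(1-\frac{2w}{1+w_1+2w}\Big)=\hat\Pi_1 .$$

So the Cournot outcome is not an equilibrium outcome. □

### 3.3 Other Demand Models

A twice differentiable $\Phi$ in (1) satisfies (R) if $Q\Phi'(Q)$ is nonincreasing. One example places all firms in a single nest with parameters $b$ and $\tau$, for which

$$\Phi(Q)=\frac{\log(1-Q)-(1-\tau)\log Q}{b\tau},\qquad\mu=\frac1b .$$

Another model covered by Section 2 is the linear duopoly of Singh and Vives (1984). Here $P_k=a-\beta q-\beta'Y$, with $\beta>\beta'>0$ and $a>\gamma$. It satisfies (R), and we can take $\mu=(1-\beta'/\beta)(a-\gamma)$. In both models, identical firms have an interior symmetric Cournot equilibrium. Theorem 2 therefore gives the following.

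**Corollary 1.** *With identical firms and efficient rationing, the Cournot outcome is the unique equilibrium outcome (a) in the single-nest model with any number of firms, if $b\gamma\ge2$, and (b) in the linear duopoly, if $\gamma\ge2(1-\beta'/\beta)(a-\gamma)$.*

## 4 Concluding Remarks

For the demand systems studied here, the Cournot reading of capacity competition depends on how the cost of capacity compares with the markup due to differentiation. In the pricing stage, some firm gains less than $\mu$ per unit from capacity beyond its guaranteed sales. When capacity costs at least that much, only Cournot outcomes can survive. Under the further conditions of Theorems 2 and 4, the Cournot outcome does survive, although a deviation may lead to randomized prices that we cannot compute.

Several questions remain open. The exact threshold for identical firms lies between $\mu$ and $2\mu$. Our low-cost counterexample does not use the logit aggregate demand, so Theorem 4 may extend to lower costs. We have not treated randomized capacities, separate inventories for the products of one firm, or three or more firms outside the form (1).

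## Appendix

### Proof of Lemma 1

Brouwer's theorem gives a solution of (2). For each firm,

$$Q=Y_k+\min\{x_k,d_k(p_k,Y_k)\},$$

and the right side is strictly increasing in $Y_k$. At a fixed own price, a larger $Q$ therefore means a larger $Y_k$ and weakly smaller sales. Two solutions with totals $Q\le Q'$ thus satisfy $\mathbf s\ge\mathbf s'$, so they coincide. Uniqueness and compactness give continuity.

Suppose that lowering $p_j$ strictly lowered $Q$. Then every rival's sales would weakly rise, and so would $Y_j$. The display for firm $j$ would then show that $Q$ does not fall, a contradiction. Hence $Q$ weakly rises, rivals' sales weakly fall, and $s_j$ weakly rises.

Revenue is at most $p_kd_k(p_k,0)$, which tends to zero as $p_k\to\infty$ by (D1). Payoffs are therefore continuous on $[0,\infty]^K$. A game with compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium (Glicksberg, 1952). By continuity, every point of a support is a best response. Finally, $Y_k\le X_k$, so a firm that charges $P_k(q,X_k)\ge0$ with $q\le x_k$ sells at least $q$. This proves (3). □

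### Proof of Theorem 3

Normalize $\mu=1$. Fix $t\in(\gamma,1)$ and a large integer $N$, and put $a=2(N+t)$ and $m=a-\gamma$. For small $\delta>0$, let $a_1=a_2=a$ and

$$\Phi(Q)=-(m-1)(Q-2)-\delta^{-2}\big[(Q-2)^+\big]^2 .$$

Conditions (D1)–(D3) and (R) hold. The Cournot outcome has outputs $(1,1)$ and prices $(a,a)$. Let firm 1 deviate to $x_1=1+\delta$, with $x_2=1$. We show that, for large $N$ and then small $\delta$, every price equilibrium has $\pi_1>a+\gamma\delta$. The deviation is then profitable.

*Step 1: Rescaling.* Write $p_k=a-\log x_k+\delta(1-\rho_k)$, so that

$$s_k=x_k\min\{1,\ e^{\Phi(Q)-\delta(1-\rho_k)}\}.$$

Taking $q=x_k-\delta$ in (3) gives $\pi_k\ge a(x_k-\delta)$. All prices in the supports are thus at least $a(1-\delta)$, and so $\rho_k\le a+1$.

Let $\rho^*$ be the smallest value of $\rho$ in either support, attained by firm $j$, and suppose $\rho^*<0$. This is the firm and price considered in the proof of Lemma 2, and the price exceeds $a$. If $Q\le2$ in every realization, then (5) gives $1/\eta\le1+(m-1)(1+\delta)<a$ for small $\delta$. That contradicts (6). So some realization has $Q>2$, and hence $\Phi(Q)<0$ and $s_j>x_j-\delta$. This implies $e^{-\delta(1-\rho^*)}>1-\delta$. The rescaled supports therefore lie in $[-O(\delta),\,a+1]$.

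*Step 2: The limit game.* Let $u_k=(x_k-s_k)/\delta$ and $\psi=\Phi(Q)/\delta$. Then

$$\psi=(m-1)(u_1+u_2-1)-\delta^{-1}\big[(1-u_1-u_2)^+\big]^2.$$

For bounded $\rho$, the quantity $\psi$ is bounded. A large positive value would force $u_1=u_2=0$, and a large negative value would force $u_1+u_2>1$. Each contradicts the display. As $\delta\to0$, every limit point thus solves

$$u_k=(1-\rho_k-\psi)^+,\qquad u_1+u_2=1+\frac{\psi^+}{m-1}.$$

This system has a unique solution, so convergence is uniform on compact sets of $\rho$.

The rescaled revenue $(p_1s_1-a)/\delta$ converges to $V_1=-\rho_1+a(1-u_1)$. Firm 2's converges to $V_2=-\rho_2+a(1-u_2)$ plus a constant. Solving the system for $\rho_1,\rho_2\ge0$ gives

$$V_1=\frac a2-\rho_2+L(\rho_1-\rho_2)-\frac{a}{4m-2}\,(1-\rho_1-\rho_2)^+,$$

and symmetrically for $V_2$. Here

$$L(d)=-d+\frac a2\max\{-1,\min\{1,d\}\}$$

is an odd function, and $a/(4m-2)\le1$.

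Suppose the claim fails along a sequence $\delta\to0$. By Step 1 and uniform convergence, a weak limit of the price equilibria is an equilibrium of the game $(V_1,V_2)$ on $[0,\infty)^2$. Its payoffs $g_1,g_2$ satisfy $g_1\le\gamma$. We show that this is impossible for large $N$.

*Step 3: High prices are rare.* Since $V_2\le a-\rho_2$, firm 2's support lies in $[0,a-g_2]$. By choosing $\rho_1=a-g_2+1$, firm 1 obtains $g_2-1$. Hence $g_1,g_2\le2$. A firm that chooses $\rho=2$ earns at least $-2+a\Pr(\text{its rival's }\rho\le1)$. Therefore $\Pr(\rho_k\le1)\le4/a$ for both firms.

*Step 4: Two deviations.* Either firm can play an independent copy of its rival's strategy. Since $L$ is odd, this gives

$$g_1\ge\frac a2-E\rho_2-\frac{16}{a^2},\qquad g_2\ge\frac a2-E\rho_1-\frac{16}{a^2}.$$

Also $g_1+g_2\le a-E\rho_1-E\rho_2$. Consequently

$$\Big|\,g_1-\Big(\frac a2-E\rho_2\Big)\Big|\le\frac{16}{a^2}. \tag{16}$$

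Next let firm 1 randomize uniformly over $\{0,2,\dots,2N\}$. For $\rho\ge0$,

$$\sum_{n=0}^N\max\{-1,\min\{1,2n-\rho\}\}=\max\{N-\rho,\,-N-1\}\ge N-\rho .$$

The average of $L(2n-\rho)$ is therefore at least $(1-t)(\rho-N)/(N+1)$. The last term of $V_1$ is nonzero only when $n=0$ and $\rho_2<1$. Hence

$$g_1\ge\frac a2-E\rho_2+\frac{(1-t)(E\rho_2-N)-4/a}{N+1}.$$

With (16) and $N+1\le a$, this yields $(1-t)(E\rho_2-N)\le20/a$. Applying (16) once more,

$$g_1\ge t-\frac{20}{a(1-t)}-\frac{16}{a^2}.$$

The right side exceeds $\gamma$ for large $N$, which contradicts $g_1\le\gamma$. □
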